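\documentclass[11pt,a4paper,notitlepage]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ex}{{\rm E}\,}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\tv}{{\rm TV}}
\newcommand{\sgn}{{\rm sign}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{prf}{\begin{proof}[\bf Proof]}{\end{proof}}

\begin{document}

\title{Nonparametric volatility density estimation\\ over a growing number of time instants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider returns that are the product of a stationary volatility process and an independent Gaussian white noise. We ask for how many consecutive instants $p$ the joint density of the log-volatility can be estimated in $L^1$ from $n$ returns. We impose a sufficiently large bound, not depending on $p$, on the second moment, on a sum of powers of the strong mixing coefficients, and on the $L^1$ norms of the partial derivatives of the density up to a fixed order $s\ge2$.

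For every $\delta>0$ the minimax risk is at least a constant times $\min\{1,(p^{3/2-\delta}/\log n)^s\}$. For even $s$ an upper bound of this form holds with $\delta=0$. For every $s\geq 2$ the critical number of instants is $(\log n)^{2/3+o(1)}$. It is reached by the deconvolution estimator of Van Es, Spreij and Van Zanten, taken with a nonnegative kernel and restricted to a cube.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be observed log-returns of an asset, modelled as
\begin{equation}\label{model}
X_t=\sigma_tZ_t .
\end{equation}
The $Z_t$ are i.i.d.\ standard normal, and the volatility $\sigma$ is positive, strictly stationary and independent of the process $Z$. This is the second of the two model classes in Van Es, Spreij and Van Zanten (2002), referred to below as ESZ. Since volatility clustering is a property of joint distributions, these authors estimate the density $f$ of $(\log\sigma_1^2,\ldots,\log\sigma_p^2)$. For fixed $p$, their kernel estimator with bandwidth $h$ has a bias of order $h^2$, and a variance bounded by $e^{p\pi/h}/n$ times a power of $h$.

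For the optimality of the resulting logarithmic rate ESZ refer to Fan (1991). That result does not address the way in which $p$ enters the two bounds, which determines how long a stretch of volatility can be studied. The variance bound asks for $h$ of order at least $p/\log n$. The leading term of the bias is a sum of $p$ second derivatives. Together they suggest an error of order $p^3/(\log n)^2$, which is useless once $p$ exceeds $(\log n)^{2/3}$.

There are several reasons to expect that one can do better. The product kernel uses only a cube of frequencies, an exponentially small part of the $\ell^1$ ball that is visible through the noise. Additional smoothness reduces the bias. And if the volatility forgets its past quickly, one might assemble a long stretch from short ones.

We show that none of this improves the exponent $2/3$. We use the $L^1$ loss. Unlike the pointwise loss of ESZ, it has the same meaning for all $p$, and it does not change when we pass from $\log\sigma^2$ to $\sigma$. Under moment, mixing and smoothness bounds that are uniform in $p$ and sufficiently large, we prove for every even order of smoothness $s$ and every $\delta>0$ that the minimax risk satisfies
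\[
c\min\Big\{1,\Big(\frac{p^{3/2-\delta}}{\log n}\Big)^s\Big\}\le R(n,p)\le C\min\Big\{1,\Big(\frac{p^{3/2}}{\log n}\Big)^s\Big\}
\]
for all $n\geq2$ and $p\geq1$. The lower bound holds for odd $s$ too, and is the main result. It shows that a fixed accuracy requires $\exp(p^{3/2+o(1)})$ observations, however many derivatives are assumed. The two volatility processes used to prove it are very nearly 2-dependent.

The work on multivariate density deconvolution known to us keeps the dimension fixed and leaves it in the constants. See Masry (1991) and Comte and Lacour (2013), and for volatility models Van Es and Spreij (2009). The same is true of the Wasserstein rates of Dedecker and Michel (2013) and of the $L^1$ rates for distribution functions of Scricciolo (2026). McDonald (2017) lets the dimension grow, but has direct observations. Dimension dependent bounds with noise are known for estimating the probabilities of single binary strings, see Polyanskiy, Suresh and Wu (2017). The origins of our method are discussed in Remark~\ref{rem:method}.

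\section{Primer on Fourier series and lower bounds}

We collect the standard facts that will be used. Norms of vectors are written $|x|_1,|x|_2,|x|_\infty$, and norms of functions $\|F\|_1,\|F\|_\infty$. The standard normal density in any dimension is $\gamma$. The standard normal distribution function $\Phi$ and its inverse act on vectors coordinatewise. We identify $\T=\R/\Z$ with $[0,1)$.

For $m\in\Z^\ell$ one has
\begin{equation}\label{integer}
|m|_1\le\min\{|m|_2^2,\ \sqrt\ell\,|m|_2\}.
\end{equation}
If $4\ell e^{-u}\le1$, then
\begin{equation}\label{sum}
\sum_{m\in\Z^\ell\setminus\{0\}}e^{-u|m|_1}\le(1+4e^{-u})^\ell-1\le8\ell e^{-u}.
\end{equation}
By a {\em polynomial of degree at most $N$} on $\T^\ell$ we mean a real function $F(\theta)=\sum_{|m|_1\le N}c_me^{2\pi im\cdot\theta}$. For real vectors $\theta$ and $v$, the function $z\mapsto F(\theta+zv)$ has exponential type at most $2\pi N|v|_\infty$ and is bounded on the real line. Hence, by Theorem 6.2.4 of Boas (1954),
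\begin{equation}\label{bernstein}
|F(\theta+iv)|\le e^{2\pi N|v|_\infty}\|F\|_\infty .
\end{equation}

We need the theorem of Kashin (1977) in its probabilistic form, see Chapter 6 of Pisier (1989). There is an absolute constant $\kappa>0$ such that, with probability at least $1/2$, a uniformly distributed $\ell$-dimensional subspace of $\R^{2\ell}$ satisfies $|x|_1\ge\kappa\sqrt\ell\,|x|_2$ for all its elements $x$. Apply this to the span of the first $\ell$ rows of a uniformly distributed orthogonal matrix. Each entry exceeds $u$ in absolute value with probability at most $2e^{-\ell u^2}$. So for all large $\ell$ we can fix an $\ell\times2\ell$ matrix $U_\ell$ with orthonormal rows such that
\begin{equation}\label{kashin}
|U_\ell^\top m|_1\ge\kappa\sqrt\ell\,|m|_2\quad(m\in\R^\ell),
\qquad \max_{i,j}|(U_\ell)_{ij}|\le\frac{\log\ell}{\sqrt\ell}.
\end{equation}

Finally, suppose that two models have target densities $f_\pm$ and give the data the laws $P_\pm$. Integrating the triangle inequality against $\min(dP_+,dP_-)$ yields Le Cam's bound
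\begin{equation}\label{lecam}
\max_\pm{\rm E}_\pm\|\hat f-f_\pm\|_1\ge\tfrac12\|f_+-f_-\|_1\big(1-\tv(P_+,P_-)\big)
\end{equation}
for every estimator $\hat f$. Here $\tv$ is the total variation distance, with values in $[0,1]$.

\section{Construction of the estimators}

Put $\tau_t=\log\sigma_t^2$ and $Y_t=\log X_t^2=\tau_t+\log Z_t^2$. The density and the characteristic function of $\log Z_t^2$ are
\[
k(x)=\frac1{\sqrt{2\pi}}\exp(\tfrac12x-\tfrac12e^x),\qquad
\phi_k(t)=\frac{2^{it}}{\sqrt\pi}\,\Gamma(\tfrac12+it).
\]
In particular $|\phi_k(t)|^{-2}=\cosh\pi t\le e^{\pi|t|}$.

Let $w$ be a symmetric probability density with finite variance $w_2$, whose characteristic function $\phi_w$ vanishes outside $[-1,1]$. An example, which also satisfies Condition W of ESZ, is $w(x)=\frac3{8\pi}(\sin(x/4)/(x/4))^4$. Write $\bk$ and $\bw$ for products of copies of $k$ and $w$. For an integer $r\ge1$ and $x\in\R^p$ let
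\[
V(x)=\frac1{(2\pi)^p}\int_{\R^p}\frac{1-(1-\phi_\bw(ht))^r}{\phi_\bk(t)}\,e^{-it\cdot x}\,dt .
\]
With $\bY_j=(Y_{j-p+1},\ldots,Y_j)$ and $Q=[-h^{-r},h^{-r}]^p$ we define
\begin{equation}\label{est}
f^{(r)}_{nh}(x)=\frac{1_Q(x)}{n-p+1}\sum_{j=p}^nV(x-\bY_j).
\end{equation}
For $r=1$ this is the estimator of ESZ, restricted to $Q$. Larger values of $r$ correspond to the familiar bias reduction by repeatedly smoothing the residual, known for $r=2$ as twicing.

\section{Asymptotics}

Let $\alpha_j$ be the strong mixing coefficient of $\tau$. It is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $(\tau_t)_{t\le0}$ and $B$ determined by $(\tau_t)_{t\ge j}$. Fix an integer $s\ge2$ and numbers $\beta\in(0,1)$ and $L\geq1$.

\bigskip\noindent{\bf Condition V.} The process $\tau$ is strictly stationary and independent of $Z$, and
\begin{enumerate}
\item $\sum_{j\ge1}\alpha_j^\beta\le L$,
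\item $\ex\tau_0^2\le L$,
\item the density $f$ of $(\tau_1,\ldots,\tau_p)$ is $s$ times continuously differentiable, with $\|\partial^\nu f\|_1\le L$ for every multi-index $\nu$ of order $|\nu|\le s$.
\end{enumerate}

Familiar models satisfy this condition with an $L$ that does not depend on $p$. Take for instance a stationary Gaussian AR(1) process $\tau$. It is geometrically mixing, and $\partial^\nu f/f$ is a polynomial with bounded coefficients in at most $s$ of the scores $\partial_j\log f$, which are normal with bounded variances.

Let $\VV_p$ be the class of processes satisfying Condition V, and put
\[
R(n,p)=\inf_{\hat f}\sup_{\VV_p}\ex\|\hat f-f\|_1 .
\]
The infimum is over all estimators based on $X_1,\ldots,X_n$. The estimator $\hat f=0$ shows that $R(n,p)\le1$. The following results are proved in Section~\ref{proofs}.

\begin{thm}\label{lower}
There is a constant $L_0$, depending only on $s$, with the following property. For every $\delta>0$ there is a $c=c(s,\beta,\delta)>0$ such that for all $L\ge L_0$, $n\ge2$ and $p\ge1$
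\[
R(n,p)\ge c\min\Big\{1,\Big(\frac{p^{3/2-\delta}}{\log n}\Big)^s\Big\}.
\]
\end{thm}

\begin{thm}\label{upper}
Let $s=2r$ be even and $h=4(r+3)p/\log n$. Let $\hat f=f^{(r)}_{nh}$ if $h\le1$, and $\hat f=0$ otherwise. There is a $C=C(s,L,w)$ such that for all $n\ge2$ and $p\ge1$
\[
\sup_{\VV_p}\ex\|\hat f-f\|_1\le C\Big(\frac{p^{3/2}}{\log n}\Big)^s .
\]
\end{thm}

\begin{cor}\label{threshold}
Let $s\ge2$ be any integer, let $L\ge L_0$, and let $n\to\infty$.
\begin{enumerate}
\item If $p_n=o((\log n)^{2/3})$, then $R(n,p_n)\to0$, and this is achieved by \eqref{est} with $r=1$.
\item If $p_n\ge(\log n)^\rho$ for some $\rho>2/3$, then $R(n,p_n)\to1$.
\end{enumerate}
\end{cor}

\begin{rem}
The corollary limits any joint improvement of the bias and variance bounds. Suppose that some family of estimators has risk over $\VV_p$ at most
\[
C\big(p^uh^2+n^{-1/2}e^{Cp^v/h}\big),\qquad 0<h\le1,\ n\ge2p,
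\]
where $u,v\ge0$ and $L\geq L_0$. Take for $h$ a small multiple of $p^{-u/2}$, and let $\log n\sim p^z$ with $z>u/2+v$. The risk is then eventually below $1/2$, so $z\geq3/2$. Hence $u/2+v\ge3/2$. The proof of Theorem~\ref{upper} shows that the estimator of ESZ, restricted to $Q$, has $u=v=1$.
\end{rem}

\begin{rem}
The exponent $2/3$ is caused by the noise. If $\tau$ itself is observed, replace $\phi_\bk$ by $1$ and take $r=1$. The proof of Theorem~\ref{upper} then gives the bound $C(ph^2+\sqrt{p/n}\,h^{-2p})$. With $h=1/\log n$ it tends to zero whenever $p=o(\log n/\log\log n)$.
\end{rem}

\begin{rem}\label{rem:method}
Lower bounds in the style of Fan (1991) perturb a density by an oscillation such as $a\gamma(x)\sin(t\cdot x)$. Smoothness requires that $a|t|_\infty^s$ be bounded, and the noise damps the oscillation exponentially in $|t|_1\leq p|t|_\infty$. This leads only to $(p/\log n)^s$. To gain almost a further factor $\sqrt p$ in frequency, we construct a smooth function whose low frequencies can all be cancelled by a rough function of very small mass.

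Obtaining such a correction by duality from a statement on polynomial approximation is a known device, see Lepski, Nemirovski and Spokoiny (1999). The approximation statement, Lemma~\ref{hard}, is proved by repeating a step that raises the required degree. This strategy is taken from the work of Bun and Thaler (2017) on the approximate degree of Boolean circuits, see also Bun, Kothari and Thaler (2018). Their bounds concern the worst input. We need small correlation under a fixed smooth measure, together with stability under noise. We obtain both from a different step, based on \eqref{kashin}.
\end{rem}

\begin{rem}
We do not know whether $\delta$ can be removed from Theorem~\ref{lower}. The theorem allows any polynomial rate of mixing, by the choice of $\beta$. It makes no claim for narrower classes, such as Markov or uniformly geometrically mixing volatility. The processes in its proof have bounded densities with bounded derivatives of all orders, so they also satisfy the assumptions of Theorem 4.2 of ESZ.
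\end{rem}

\section{Proofs}\label{proofs}

We first measure the effect of the noise on a single oscillation.

\begin{lem}\label{damp}
For $t\in\R^\ell$ and $e_t(x)=e^{it\cdot x}$ we have $\|(e_t\gamma)*\bk\|_1\le e^{\ell-|t|_1}$.
\end{lem}

\begin{prf}
Both sides factorize, so let $\ell=1$. The function $k$ is entire and bounded on the strip $|{\rm Im}\,z|\le1$. In $\int e^{itx}\gamma(x)k(y-x)\,dx$ we may therefore replace $x$ by $x+i\,\sgn(t)$, which produces the factor $e^{-|t|}$. It remains to note that $\int|\gamma(x\pm i)|\,dx=e^{1/2}$ and $\int|k(x\pm i)|\,dx=(\cos1)^{-1/2}<e^{1/2}$.
\end{prf}

In the next four lemmas an integer $J\ge2$ is fixed, $d$ is a large power of two, and
\[
\delta=2^{-J},\qquad D=d^{1-\delta},\qquad\lambda=(\log d)^2,\qquad K=\lambda^{2\cdot6^J}.
\]
Limits are taken as $d\to\infty$. How large $d$ has to be depends only on $J$, $s$ and $\beta$. A quantity is called {\em negligible} if it is $O(d^{-A})$ for every $A$. Note that $K$ is a power of $\log d$.

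Let $\xi$ be standard normal in $\R^\ell$, with $\ell\le d$, and let $\Lambda\ge\lambda$ and $u\in\R^\ell$. The law of $\Lambda\xi+u \bmod 1$ has Fourier coefficients of modulus $e^{-2\pi^2\Lambda^2|m|_2^2}$. By \eqref{integer} and \eqref{sum},
\begin{equation}\label{wrap}
\Lambda\xi+u\bmod1\ \text{ has density }1+o(1)\text{ on }\T^\ell,
\end{equation}
uniformly in the argument and in $\ell$, $\Lambda$ and $u$.

For $2^{-J}d\le\ell\le d/2$ define, almost everywhere, the map
\[
T_\ell:\T^{2\ell}\to\T^\ell,\qquad T_\ell\theta=\lambda U_\ell\Phi^{-1}(\theta)\bmod1 .
\]
For bounded $F$ let $P_\ell F$ be the density of the image of $F(\theta)\,d\theta$ under $T_\ell$. By \eqref{wrap} we have $P_\ell1=1+o(1)$, and so $\|P_\ell F\|_\infty\le(1+o(1))\|F\|_\infty$. The operator $P_\ell$ essentially squares the ratio of degree to dimension.

\begin{lem}\label{step}
Let $\eta>0$ and let $F$ be a polynomial on $\T^{2\ell}$ of degree at most $2\ell\eta$. There is a polynomial $\tilde F$ on $\T^\ell$ of degree at most $\ell\eta^2$ such that
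\[
\|P_\ell F-\tilde F\|_\infty\le8de^{-\kappa\lambda}\|F\|_\infty .
\]
\end{lem}

\begin{prf}
Assume $\|F\|_\infty=1$. The $m$-th Fourier coefficient of $P_\ell F$ is
\[
c_m=\int_{\R^{2\ell}}F(\Phi(x))\,e^{-it\cdot x}\gamma(x)\,dx,\qquad t=2\pi\lambda U_\ell^\top m .
\]
The function $\Phi$ is entire. For real $x$ and $|y|\le1$ it satisfies $|{\rm Im}\,\Phi(x+iy)|\le|y|\sqrt{e/(2\pi)}\le|y|$. Let $0<u\le1$ and shift the contour from $x$ to $x-iu\,\sgn(t)$. By \eqref{bernstein} and \eqref{kashin},
\[
|c_m|\le\exp\big(4\pi\ell\eta u+\ell u^2-2\pi\kappa\lambda u\sqrt\ell\,|m|_2\big).
\]
Suppose that $|m|_1>\ell\eta^2$, and choose $u=\min\{1,|m|_2/\sqrt\ell\}$. By \eqref{integer}, both $\ell\eta$ and $\ell u$ are at most $\sqrt\ell\,|m|_2$, while $u\sqrt\ell\,|m|_2\ge|m|_1$. For large $d$ it follows that
\[
|c_m|\le\exp\big(-(2\pi\kappa\lambda-4\pi-1)\,u\sqrt\ell\,|m|_2\big)\le e^{-\kappa\lambda|m|_1}.
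\]
Let $\tilde F$ be the part of the Fourier series with $|m|_1\le\ell\eta^2$, and apply \eqref{sum}.
\end{prf}

Let $G$ be the density on $\T^d$ of $\xi/K\bmod1$, with $\xi$ standard normal in $\R^d$. We now find a function that survives smoothing by $G$, but is almost orthogonal to every bounded polynomial of degree $D$.

\begin{lem}\label{hard}
There are a measurable $H:\T^d\to[-1,1]$ and a negligible $\eps$ such that $\|H*G\|_1\to2/\pi$ and
\begin{equation}\label{orth}
\Big|\int_{\T^d}FH\Big|\le\eps\|F\|_\infty
\end{equation}
for all polynomials $F$ of degree at most $D$.
\end{lem}

\begin{prf}
Let $T=T_{d/2^J}\circ\cdots\circ T_{d/4}\circ T_{d/2}$ and $H(\theta)=\cos(2\pi(T\theta)_j)$. The coordinate $j$ will be chosen at the end.

Start from a polynomial $F$ of degree at most $D=d\cdot d^{-\delta}$ and apply Lemma~\ref{step} $J$ times. The last polynomial has degree at most $2^{-J}d\,(d^{-\delta})^{2^J}=2^{-J}$, so it is constant. The operators $P_\ell$ have norm at most $2$. Hence the image of $F(\theta)\,d\theta$ under $T$ has a density that differs from a constant by at most $\eps\|F\|_\infty$, where $\eps=C_Jde^{-\kappa\lambda}$ is negligible. The cosine has integral zero, and \eqref{orth} follows. Since $P_\ell1=1+o(1)$, we also have $\|H\|_1\to2/\pi$, uniformly in $j$.

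It remains to choose $j$ such that $\|H*G-H\|_1\to0$. Write ${\rm dist}$ for the distance on $\T$. We first show that if $W,W'$ are $\T$-valued random variables with densities at most $2$, and $z=\ex{\rm dist}(W,W')^2$, then
\begin{equation}\label{holder}
\ex|\Phi^{-1}(W)-\Phi^{-1}(W')|^2\le Cz^{1/6}
\end{equation}
with an absolute constant $C$. We may assume $z>0$. Put $v=z^{1/3}$. Outside an event of probability at most $8v+z/v^2=9v$, both variables lie in $[v,1-v]$ and their distance is less than $v$. In that case the distance equals $|W-W'|$. The derivative of $\Phi^{-1}$ is at most $2/v$ on $[v,1-v]$, so this case contributes at most $4z/v^2=4v$. The exceptional event contributes at most $C\sqrt v$, by the Cauchy--Schwarz inequality and $\ex\Phi^{-1}(W)^4,\ \ex\Phi^{-1}(W')^4\le6$. This proves \eqref{holder}.

Let $\theta$ be uniform on $\T^d$ and $\theta'=\theta+\xi/K\bmod1$, with $\xi$ independent of $\theta$. Apply the first $i$ maps in $T$ to both points. Let $z_i$ be the mean squared distance between corresponding coordinates of the two images, averaged over the coordinates. Then $z_0\le K^{-2}$. All images have densities at most $2$, and each $U_\ell$ is a Euclidean contraction. So \eqref{holder} and Jensen's inequality give $z_{i+1}\le2C\lambda^2z_i^{1/6}$. Therefore
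\[
z_J\le(2C\lambda^2)^{6/5}K^{-2/6^J}=(2C)^{6/5}\lambda^{-8/5}\to0 .
\]
Choose a coordinate $j$ whose mean squared distance is at most the average $z_J$. Then $\|H*G-H\|_1\le\ex|H(\theta')-H(\theta)|\le2\pi\sqrt{z_J}\to0$.
\end{prf}

Next we move to $\R^{2d}$, where we use the norm
\[
\|F\|_*=\sup_{u\in\R^{2d}}\int|F(x)|\,\gamma(x-u)\,dx .
\]
On the real line, $|x|^i\gamma(x)$ is bounded by a constant times $\gamma(x-1)+\gamma(x+1)$. For monomials $x^\nu$ of order at most $s$ it follows that
\begin{equation}\label{weight}
\int|x^\nu F(x)|\,\gamma(x)\,dx\le C_s\|F\|_* .
\end{equation}
Here and below $C_s\geq1$ denotes constants that depend only on $s$.

\begin{lem}\label{pert}
For large $d$ and every $b\ge1$ there are real functions $\psi$ and $\omega\ge0$ on $\R^{2d}$, bounded and with bounded derivatives of all orders, such that
\begin{enumerate}
\item[(a)] $|\psi|\le1+\omega$ and $\|\omega\|_*\le2\eps$,
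\item[(b)] $\|\psi\gamma\|_1\ge1/2$,
\item[(c)] $\|\partial^\nu\psi\|_*+\|\partial^\nu\omega\|_*\le b^s$ for $1\le|\nu|\le s$,
\item[(d)] $\|(\psi\gamma)*\bk\|_1\le\exp(-\kappa bd^{3/2-\delta})$.
\end{enumerate}
\end{lem}

\begin{prf}
By \eqref{orth} and the theorems of Hahn--Banach and Riesz, there is a signed measure $\mu$ on $\T^d$ with $|\mu|(\T^d)\le\eps$ and $\int F\,d\mu=\int FH$ for all polynomials of degree at most $D$. Put
\[
\Psi=H*G-\mu*G,\qquad\Omega=|\mu|*G .
\]
These functions are smooth. The Fourier coefficients of $\Psi$ are bounded by $2$ and vanish for $|m|_1\le D$. With $\Lambda=b\sqrt D$ define
\[
\psi(x)=\Psi(\Lambda U_dx),\qquad\omega(x)=\Omega(\Lambda U_dx).
\]
By \eqref{wrap}, every integrable $F$ on $\T^d$ satisfies, uniformly in $F$, $u$ and $b$,
\begin{equation}\label{transfer}
\int|F(\Lambda U_dx)|\,\gamma(x-u)\,dx=(1+o(1))\|F\|_1 .
\end{equation}
Together with Lemma~\ref{hard} this gives (a) and (b).

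Differentiation with respect to $x_j$ corresponds on $\T^d$ to differentiation along $\Lambda$ times the $j$-th column of $U_d$. It multiplies the $m$-th Fourier coefficient by $2\pi i\Lambda(U_d^\top m)_j$. By \eqref{kashin} and \eqref{integer}, this factor has modulus at most $2\pi bd^{-\delta/2}(\log d)|m|_2^2$. By Parseval's identity and $|H|\leq1$, the derivative of $H*G$ that corresponds to $\partial^\nu$ has $L^2$ norm at most
\[
\sup_m\big(2\pi bd^{-\delta/2}(\log d)|m|_2^2\big)^{|\nu|}e^{-2\pi^2|m|_2^2/K^2}
\le C_s\big(bd^{-\delta/2}K^2\log d\big)^{|\nu|}=o(1)\,b^{|\nu|}.
\]
A derivative of $G$ along $|\nu|$ unit vectors has $L^1$ norm at most $C_sK^{|\nu|}$. To see this, write the normal density as a convolution of $|\nu|$ equal factors and differentiate each factor once. The columns of $U_d$ have length at most one. So the corresponding derivatives of $\mu*G$ and $|\mu|*G$ have $L^1$ norm at most $C_s\eps(\Lambda K)^{|\nu|}$. This is $o(1)\,b^{|\nu|}$ because $\eps$ is negligible. Now (c) follows from \eqref{transfer}.

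Finally, $\psi$ is an absolutely convergent series in the functions $e_{t_m}$, where $t_m=2\pi\Lambda U_d^\top m$ and $|m|_1>D$. For such $m$, \eqref{kashin} and \eqref{integer} give
\[
|t_m|_1\ge2\pi\kappa\Lambda\sqrt d\,|m|_2\ge\pi\kappa\Lambda\big(\sqrt{dD}+|m|_1\big).
\]
Note that $\Lambda\sqrt{dD}=bd^{3/2-\delta}$. By Lemma~\ref{damp} and \eqref{sum},
\[
\|(\psi\gamma)*\bk\|_1\le16d\,e^{-\pi\kappa\Lambda}\exp\big(2d-\pi\kappa bd^{3/2-\delta}\big).
\]
Since $\delta\le1/4$, this implies (d) for large $d$.
\end{prf}

The last lemma builds the perturbation into a stationary process. To keep the mixing coefficients small we multiply it by a continuous analogue of a parity check, as in Bernstein's example of pairwise independent variables.

\begin{lem}\label{two}
There is an $L_0$, depending only on $s$, such that the following holds for large $d$. Let $b\ge1$, $a=b^{-s}/2$ and $q=4d+1$. There are two $2q$-dependent processes $\tau^+$ and $\tau^-$ such that
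\begin{enumerate}
\item[(i)] both satisfy Condition V with $L=L_0$, for every $p$,
\item[(ii)] their $p$-dimensional densities satisfy $\|f_+-f_-\|_1\ge a/20$ for $p\ge2q$,
\item[(iii)] for every $n$, the corresponding laws of $(X_1,\ldots,X_n)$ satisfy
\[
\tv(P_+,P_-)\le\tfrac n2\exp(-\kappa bd^{3/2-\delta}).
\]
\end{enumerate}
\end{lem}

\begin{prf}
Write a point of $\R^q$ as $(y_0,x_1,y_1,\ldots,x_{2d},y_{2d})$ and put
\[
\chi(y)=\cos\Big(2\pi\sum_{j=0}^{2d}\Phi(y_j)\Big).
\]
Integrating $\chi$ against $\gamma(y_j)\,dy_j$ gives zero, for any single $j$. Moreover $\|\chi\gamma\|_1=2/\pi$, and $|\partial^\nu\chi|\le C_s$ for $|\nu|\le s$. Let $\bar\omega=\int\omega\gamma\le2\eps$ and
\[
g_\pm=\gamma(x)\gamma(y)\big\{1+a(\omega(x)-\bar\omega)\pm a\chi(y)\psi(x)\big\}.
\]
By Lemma~\ref{pert}(a) the factor in braces is at least $1-a-a\bar\omega>0$. So $g_+$ and $g_-$ are probability densities.

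Mark each $t\in\Z$ independently with probability $1/q$. If $t$ is marked and $t+1,\ldots,t+q$ are not, call $\{t+1,\ldots,t+q\}$ a {\em block}. Distinct blocks are separated by a marked time. Given the marks, choose independently
\begin{itemize}
\item a vector with density $g_\pm$ on each block,
\item an $N(\log q,1)$ value at each marked time,
\item an $N(0,1)$ value at each remaining time.
\end{itemize}
This defines $\tau^\pm$. Attach to every time a mark, a normal variable and a candidate vector for the block that may follow it, independently over time. Then $\tau^\pm_t$ is a fixed function of the variables attached to $[t-q,t+q]$. So $\tau^\pm$ is stationary and $2q$-dependent.

\medskip\noindent{\em Smoothness and moments.}
Leibniz' rule, \eqref{weight}, parts (a) and (c) of Lemma~\ref{pert}, and $ab^s=1/2$ give $\|\partial^\nu g_\pm\|_1\le C_s$ for $|\nu|\le s$. Marginals of $g_\pm$ inherit this bound. The density $f_\pm$ is a finite mixture of products, over disjoint sets of variables, of such marginals and of normal densities with variance one. A derivative of order at most $s$ affects at most $s$ factors. Hence $\|\partial^\nu f_\pm\|_1\le C_s^s$ for all $p$.

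The term containing $\chi$ does not contribute to the one-dimensional marginals of $g_\pm$. By \eqref{weight} we get $\ex(\tau^\pm_0)^2\le1+C_s\eps+(1+\log^2q)/q\le2$.

\medskip\noindent{\em Mixing.}
At most one block meets $\{1,2\}$. The $y$-coordinates occupy every second place of a block, including both ends, so such a block has a $y$-coordinate in $\{1,2\}$. Integrating out this coordinate removes the term containing $\chi$. The values of the block outside $\{1,2\}$ are therefore within total variation distance $a\bar\omega\le\eps$ of independent standard normal variables. Replace them by such variables.

After this replacement the values at times $t\le0$ depend only on variables attached to times $\le0$, and the values at times $t\ge3$ only on variables attached to times $\ge2$. These two collections are independent. The replacement changes the law of $(\tau^\pm_t)_{t\ne1,2}$ by at most $\eps$ in total variation. Thus $\alpha_j\le3\eps$ for $j\ge3$, and
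\[
\sum_{j\geq1}\alpha_j^\beta\le2+2q(3\eps)^\beta\le3
\]
for large $d$. This proves (i).

\medskip\noindent{\em Separation.}
Taking marginals does not increase the $L^1$ distance, so let $p=2q$. For $M\subset\{1,\ldots,2q\}$, consider the event that $M$ is the set of marked times in this window. Let $\Delta_M$ be the difference of the sub-probability densities of $(\tau^+_1,\ldots,\tau^+_{2q})$ and $(\tau^-_1,\ldots,\tau^-_{2q})$ on that event. Then $f_+-f_-=\sum_M\Delta_M$. Let $B_M$ be the set of points in $\R^{2q}$ whose coordinates exceed $\frac12\log q$ exactly on $M$. The $B_M$ form a partition, so
\begin{equation}\label{sep}
\|f_+-f_-\|_1\ge\sum_M\|\Delta_M\|_1-2\sum_M\int_{B_M^c}|\Delta_M| .
\end{equation}
If $M=\{t\}$ with $t\le q$, the window contains the complete block that follows $t$. By Lemma~\ref{pert}(b), the first sum is therefore at least
\[
(1-1/q)^{2q-1}\|g_+-g_-\|_1\ge\frac18\cdot\frac{2a}\pi=\frac a{4\pi}.
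\]
For the second sum put $g^*=\gamma(x)\gamma(y)(1+\omega(x))/(1+\bar\omega)$. Then $g_\pm\le2g^*$ and $|g_+-g_-|\le4ag^*$. Condition on all marks. At most three blocks meet the window. Exchanging them one at a time, we see that the two conditional densities differ by at most $48a$ times the density obtained with $g^*$ on each block. Now $g^*$ is within total variation distance $\bar\omega$ of the standard normal density. A union bound over the $2q$ coordinates shows that the second sum is at most
\[
48a\big(3\bar\omega+2qe^{-(\log q)^2/8}\big)=o(1)\,a .
\]
Since $4\pi<20$, (ii) follows from \eqref{sep}.

\medskip\noindent{\em The observations.}
The signs of the $X_t$ are independent of $Y$ and have the same law in both models. It suffices to compare the laws of $(Y_1,\ldots,Y_n)$ given the marks. These are product measures that differ only on the blocks meeting $\{1,\ldots,n\}$, of which there are at most $n$. Hence
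\[
\tv(P_+,P_-)\le\tfrac n2\|(g_+-g_-)*\bk\|_1\le na\,\|(\psi\gamma)*\bk\|_1 ,
\]
and (iii) follows from Lemma~\ref{pert}(d).
\end{prf}

\noindent{\bf Proof of Theorem~\ref{lower}.}
It suffices to treat $\delta=2^{-J}$ with $J\ge2$. Let $p\ge p_0$, and let $d$ be the largest power of two with $8d+2\le p$. If $p_0=p_0(s,\beta,J)$ is large enough, then $d\ge p/20$ and Lemma~\ref{two} applies. Choose
\[
b=\max\Big\{1,\frac{\log n}{\kappa d^{3/2-\delta}}\Big\}.
\]
Then $\tv(P_+,P_-)\le1/2$, and \eqref{lecam} gives
\[
R(n,p)\ge\frac a{80}=\frac1{160}\min\Big\{1,\Big(\frac{\kappa d^{3/2-\delta}}{\log n}\Big)^s\Big\}.
\]

For $p<p_0$ the classical argument is enough. Let the $\tau_t^\pm$ be i.i.d.\ with densities $\gamma(x)(1\pm a\sin bx)$, where now $b=1+\log n$ and $a=b^{-s}/2$. Condition V holds with a constant depending only on $s$, which we may assume to be at most $L_0$. We have
\[
\|f_+-f_-\|_1\ge2a\int\sin^2(bx)\gamma(x)\,dx=a(1-e^{-2b^2})\ge a/2 .
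\]
Lemma~\ref{damp} gives $\tv(P_+,P_-)\le nae^{1-b}\le1/2$. So $R(n,p)\ge(1+\log n)^{-s}/16$, which has the required form for $p<p_0$.
\hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{upper}.}
If $h>1$, the risk equals one and $p^{3/2}/\log n>1/(4r+12)$, so the bound holds. Assume $h\le1$. Then $p\le\log n/16$, and in particular $n-p+1\ge n/2$.

Let $S_j$ be convolution with $w(\cdot/h)/h$ in the $j$-th variable, and $S=S_1\cdots S_p$. The characteristic function of $\bY_j$ is $\phi_f\phi_\bk$. Hence $\ex f^{(r)}_{nh}=f-(I-S)^rf$ on $Q$. By Taylor's formula and the symmetry of $w$, the operator $I-S_j$ equals $\partial_j^2$ followed by convolution with a measure of total variation $w_2h^2/2$. Furthermore $I-S=\sum_jS_1\cdots S_{j-1}(I-S_j)$, and the $S_j$ are contractions of $L^1$ because $w\ge0$. All these operators commute, so
\[
\|(I-S)^rf\|_1\le L(pw_2h^2/2)^r .
\]
By Markov's inequality, $\int_{Q^c}f\le pLh^{2r}\le L(ph^2)^r$.

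We turn to the variance. If $j-i\ge p$, the covariance of $V(x-\bY_i)$ and $V(x-\bY_j)$ equals the covariance of their conditional expectations given $\sigma$. By the covariance inequality for bounded variables, Theorem 17.2.1 of Ibragimov and Linnik (1971), its modulus is at most $4\alpha_{j-i-p+1}\|V\|_\infty^2$. Since $\sum\alpha_j\le L$,
\[
\var f^{(r)}_{nh}(x)\le\frac{2p+8L}{n-p+1}\,\|V\|_\infty^2 .
\]
The numerator in the definition of $V$ is bounded by $2^r$ and vanishes outside $[-1/h,1/h]^p$. Thus $\|V\|_\infty\le2^r(\pi h)^{-p}e^{p\pi/(2h)}$. The volume of $Q$ is $(2h^{-r})^p$, and $1/h\le e^{1/h}$. Integrating the standard deviation over $Q$ and adding the two earlier terms, we obtain
\[
\ex\|f^{(r)}_{nh}-f\|_1\le C\Big((ph^2)^r+\sqrt{p/n}\;e^{(r+3)p/h}\Big).
\]
For our choice of $h$ the first term is a constant times $(p^{3/2}/\log n)^s$. The second is at most $n^{-1/4}\sqrt{\log n}$, which is $O((\log n)^{-s})$.
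\hfill$\square$

\medskip\noindent{\bf Proof of Corollary~\ref{threshold}.}
Condition V for any $s\geq2$ implies Condition V for $s=2$. So the first part follows from Theorem~\ref{upper} with $r=1$.

For the second part choose $\rho'\in(2/3,\rho)$, and then $J\geq2$ with $\rho'(3/2-2^{-J})>1$. Apply Lemma~\ref{two} with $b=1$ and with $d$ a power of two of order $(\log n)^{\rho'}$. Then $\tv(P_+,P_-)\to0$.

The interval $\{1,\ldots,p_n\}$ contains at least $\lfloor p_n/(4q)\rfloor$ of the windows $\{4qi+1,\ldots,4qi+2q\}$, and this number tends to infinity. In each model the restrictions of the process to these windows are i.i.d. By (ii), their laws in the two models are at $L^1$ distance at least $1/40$. Take a set whose two probabilities differ by at least $1/80$, and count the windows that fall in it. Chebyshev's inequality shows that this count separates the models with error probabilities tending to zero. Hence $\|f_+-f_-\|_1\to2$, and \eqref{lecam} gives $R(n,p_n)\to1$.
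\hfill$\square$

\section*{References}

\begin{verse}

Boas, R.P.\ (1954), {\em Entire Functions}, Academic Press, New York.

Bun, M., Kothari, R.\ and Thaler, J.\ (2018), The polynomial method strikes back: tight quantum query bounds via dual polynomials, {\em Proc.\ 50th ACM Symposium on Theory of Computing}.

Bun, M.\ and Thaler, J.\ (2017), A nearly optimal lower bound on the approximate degree of AC$^0$, arXiv:1703.05784.

Comte, F.\ and Lacour, C.\ (2013), Anisotropic adaptive kernel deconvolution, {\em Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} {\bf 49}, 569--609.

Dedecker, J.\ and Michel, B.\ (2013), Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension, arXiv:1302.6103.

Van Es, B.\ and Spreij, P.\ (2009), Multivariate nonparametric volatility density estimation, arXiv:0910.4337.

Van Es, B., Spreij, P.\ and Van Zanten, H.\ (2002), Nonparametric volatility density estimation for discrete time models, arXiv:math/0206142.

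Fan, J.\ (1991), On the optimal rates of convergence for nonparametric deconvolution problems, {\em Ann.\ Statist.} {\bf 19}, 1257--1272.

Ibragimov, I.A.\ and Linnik, Yu.V.\ (1971), {\em Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, Groningen.

Kashin, B.S.\ (1977), Diameters of some finite-dimensional sets and classes of smooth functions, {\em Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.} {\bf 41}, 334--351.

Lepski, O., Nemirovski, A.\ and Spokoiny, V.\ (1999), On estimation of the $L_r$ norm of a regression function, {\em Probab.\ Theory Related Fields} {\bf 113}, 221--253.

Masry, E.\ (1991), Multivariate probability density deconvolution for stationary random processes, {\em IEEE Trans.\ Inform.\ Theory} {\bf 37}, 1105--1115.

McDonald, D.J.\ (2017), Minimax density estimation for growing dimension, arXiv:1702.08895.

Pisier, G.\ (1989), {\em The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press.

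Polyanskiy, Y., Suresh, A.T.\ and Wu, Y.\ (2017), Sample complexity of population recovery, {\em Proc.\ 30th Conference on Learning Theory}.

Scricciolo, C.\ (2026), Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence, arXiv:2610.11760.

\end{verse}

\end{document}
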